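# The 3 dB Gain of Flow-Based Reconstruction by Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit a theorem of Theis et al. (2022) on lossy compression with diffusion models: at high bitrates, decoding with the probability flow ODE incurs half the squared error of ancestral sampling. The original proof uses five lemmas to control both errors by the Fisher information of the data. We give a proof with a single lemma, which never differentiates the data density. A slightly noisy observation can hardly distinguish a noise vector from its negative, so the best prediction of the noise tends to zero. Both errors can be read off from this fact. The simpler argument also proves more, as it applies to every distribution with a density and needs no smoothness, Fisher information, or moments.

## 1 Introduction

We study two ways of recovering data from a noisy observation when the reconstruction has to be distributed like the data. This is the task of the receiver in DiffC (Theis et al., 2022), a compression scheme whose messages are data corrupted by Gaussian noise. The receiver can draw from the posterior distribution (*ancestral sampling*) or follow the *probability flow* ODE back to noise level zero. The message, and hence the bitrate, is the same in both cases. Yet the ratio of the squared errors tends to $1/2$ in favor of the flow as the noise vanishes. Theis et al. (2022, Theorem 2) proved this for data with a smooth density $p$ and finite Fisher information $G=\mathbb E[\|\nabla\ln p(\mathbf X)\|^2]$.

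The idea of our proof is that a small amount of noise cannot be predicted from the message. Ancestral sampling subtracts a random guess of the noise. The guess is nearly uncorrelated with the true noise, so the error doubles. The flow moves with a velocity equal to the predicted noise. It therefore barely moves, and the error stays what it was.

In Section 3, we express both decoders in terms of the predicted noise. Section 4 states the result for arbitrary densities and shows that it can fail without a density. The proof, in Appendix A, consists of a reflection $\mathbf u\mapsto-\mathbf u$ and the triangle inequality.

Bold capitals are random vectors in $\mathbb R^M$, and $\phi$ is the standard normal density on $\mathbb R^M$. We write $\|\cdot\|$ for the Euclidean norm, $\|\mathbf W\|_{L^2}=\mathbb E[\|\mathbf W\|^2]^{1/2}$ for the root mean square, and $\sim$ for equality in distribution.

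## 2 Related work

The closest work is the original proof (Theis et al., 2022, Appendix F). It shows that adding noise does not increase Fisher information, computes the ancestral error from Tweedie's formula, and bounds the displacement of the flow through Riemann sums. It then expands the error of the flow around the posterior mean and bounds the ratio of the errors. We keep its rescaling of the message and its idea of bounding the displacement by way of the marginals of the flow. We replace the Fisher information estimates with a symmetry argument and have no need for the expansion.

We are not aware of another proof for general sources. The survey of Yang and Mandt (2026) states the theorem for sufficiently smooth densities, and Kimishima and Zhou (2026) compare the two decoders on Gaussian sources. Beyler and Bach (2025) bound similar integrals along the flow to analyze one-step denoisers, again assuming finite Fisher information. Bounding a displacement by an integrated root mean square speed is also standard in optimal transport (Benamou and Brenier, 2000).

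That posterior sampling has twice the minimum mean squared error (MMSE) is well known (e.g., Blau and Michaeli, 2018). The *conclusion* of our lemma is known as well. In the scalar case, it says that absolutely continuous distributions have MMSE dimension one (Wu and Verdú, 2011). Jeong et al. (2024) showed that the bound of Ziv and Zakai (1969) recovers this limit in any dimension. Our reflection is a two-point argument in the same spirit, but it needs no reduction to hypothesis testing. We do not rely on any of these results.

## 3 Reconstruction as noise prediction

Let $\mathbf U\sim\mathcal N(0,\mathbf I)$ be independent of the data $\mathbf X$. For a positive noise schedule $\beta_t$, the message is

$$\mathbf Z_t=a_t\mathbf X+\sigma_t\mathbf U,\qquad a_t^2=1-\sigma_t^2=e^{-\int_0^t\beta_\tau\,d\tau}.\tag{1}$$

Ancestral sampling draws $\hat{\mathbf X}_A$ from $P(\mathbf X\mid\mathbf Z_t)$, independently of $\mathbf X$ given $\mathbf Z_t$. The flow-based reconstruction $\hat{\mathbf X}_F$ is obtained by starting at $\mathbf Z_t$ and solving

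$$d\mathbf z_t=-\tfrac12\beta_t\big(\mathbf z_t+\nabla\ln p_t(\mathbf z_t)\big)\,dt\tag{2}$$

backwards to time zero, where $p_t$ is the density of $\mathbf Z_t$.

We use the usual coordinates in which the noise level serves as time (J. Song et al., 2021; Karras et al., 2022). With $\eta=\sigma_t/a_t$, define

$$\mathbf Y_\eta=\mathbf Z_t/a_t=\mathbf X+\eta\mathbf U,\qquad \mathbf v_\eta(\mathbf y)=\mathbb E[\mathbf U\mid\mathbf Y_\eta=\mathbf y],\qquad \varepsilon(\eta)=\|\mathbf v_\eta(\mathbf Y_\eta)\|_{L^2}.\tag{3}$$

Thus $\mathbf v_\eta$ is the ideal noise predictor and $\varepsilon(\eta)\le\sqrt M$ is its size. The density of $\mathbf Y_\eta$ is $q_\eta(\mathbf y)=\eta^{-M}\,\mathbb E[\phi((\mathbf y-\mathbf X)/\eta)]$. Differentiating the Gaussian kernel gives Tweedie's formula, $\mathbf v_\eta=-\eta\nabla\ln q_\eta$. Substituting $\mathbf y=\mathbf z_t/a_t$ in Eq. 2 gives $d\mathbf y=-\frac12\beta_ta_t^{-2}\nabla\ln q_\eta(\mathbf y)\,dt$. Since $\eta\,d\eta=\frac12\beta_ta_t^{-2}\,dt$, the flow-based decoder solves

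$$\frac{d}{dr}\hat{\mathbf Y}_r=\mathbf v_r(\hat{\mathbf Y}_r),\qquad \hat{\mathbf Y}_\eta=\mathbf Y_\eta,\qquad \hat{\mathbf X}_F=\lim_{r\to0}\hat{\mathbf Y}_r.\tag{4}$$

Like the original proof, we use the defining property of the probability flow (Maoutsa et al., 2020; Y. Song et al., 2021),

$$\hat{\mathbf Y}_r\sim\mathbf Y_r\qquad\text{for }0<r\le\eta.\tag{5}$$

Appendix B confirms that this standard fact needs no assumptions on $\mathbf X$.

## 4 A distortion analysis

We write $D_A=\mathbb E[\|\hat{\mathbf X}_A-\mathbf X\|^2]$ and $D_F=\mathbb E[\|\hat{\mathbf X}_F-\mathbf X\|^2]$. High bitrates correspond to $\sigma_t\to0$, or equivalently $\eta\to0$. A useful reference point is the decoder that simply returns $\mathbf Y_\eta$, whose distortion is exactly $\eta^2M$.

### 4.1 Standard normal distribution

For $X\sim\mathcal N(0,1)$ we have $v_\eta(y)=\eta y/(1+\eta^2)$ and $\varepsilon(\eta)^2=\eta^2/(1+\eta^2)$. Ancestral sampling incurs twice the posterior variance, and the flow returns $Y_\eta/\sqrt{1+\eta^2}$. Hence

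$$D_A=2\eta^2\big(1-\varepsilon(\eta)^2\big),\qquad \|\hat X_F-Y_\eta\|_{L^2}=\sqrt{1+\eta^2}-1=\int_0^\eta\varepsilon(r)\,dr.\tag{6}$$

Because $\varepsilon(\eta)\to0$, the flow travels a distance $o(\eta)$. So $D_F/\eta^2\to1$, while $D_A/\eta^2\to2$.

### 4.2 General densities

Both relations in Eq. 6 extend to any source, the first with $M$ in place of $1$ and the second as an upper bound. What remains is to show that $\varepsilon(\eta)\to0$, and for this a density is enough.

**Theorem 1.** *Suppose $\mathbf X$ has a density on $\mathbb R^M$. As $\sigma_t\to0$,*

$$\frac{D_F}{\sigma_t^2}\to M,\qquad \frac{D_A}{\sigma_t^2}\to2M,\qquad\text{and therefore}\qquad \frac{D_F}{D_A}\to\frac12.$$

*Proof.* See Appendix A. ∎

Theorem 2 of Theis et al. (2022) is the last limit in the special case of a smooth density with finite $G$. Theorem 1 also covers densities with jumps, such as the uniform distribution on a cube or discrete images dequantized with uniform noise.

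### 4.3 A binary source

The remaining assumption cannot simply be dropped. Let $X$ be uniform on $\{-1,1\}$. The endpoint of the flow exists by Eq. 10 below and is distributed like $X$ by Eq. 5. Trajectories keep their sign because $v_r(0)=0$, so $\hat X_F=\operatorname{sign}(Y_\eta)$. Let $f_\pm(y)=\phi((y\mp1)/\eta)/(2\eta)$. Substituting $y=\eta^2s$ and using dominated convergence,

$$\frac{D_F}{D_A}=\frac{4\int\min(f_+,f_-)\,dy}{4\int 2f_+f_-/(f_++f_-)\,dy}=\frac{\int e^{-\eta^2s^2/2}\,e^{-|s|}\,ds}{\int e^{-\eta^2s^2/2}\operatorname{sech}(s)\,ds}\;\to\;\frac2\pi.\tag{7}$$

## 5 Discussion

We derived the 3 dB gain from one property of the source: its distribution nearly coincides with a small translate of itself. This makes the noise unpredictable, which both doubles the error of ancestral sampling and slows the flow to a halt. Smoothness and Fisher information play no role in the limit. When $G$ is finite, the lemmas of the original proof also imply a rate of convergence, and Appendix C recovers such a rate in a few lines.

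As in the original analysis, we assumed an exact model of the data. We also leave open which limits other than $1/2$ and $2/\pi$ can occur for sources without a density.

## References

J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numerische Mathematik*, 84, 2000.

E. Beyler and F. Bach. Optimal denoising in score-based generative models: The role of data regularity. *JMLR*, 26, 2025. arXiv:2503.12966.

Y. Blau and T. Michaeli. The perception-distortion tradeoff. *CVPR*, 2018.

M. Jeong, A. Dytso, and M. Cardone. A comprehensive study on Ziv-Zakai lower bounds on the MMSE. arXiv:2404.04366, 2024.

T. Karras, M. Aittala, T. Aila, and S. Laine. Elucidating the design space of diffusion-based generative models. *NeurIPS*, 2022.

F. Kimishima and J. Zhou. Flux as a codec: Zero-shot lossy compression with Flux. arXiv:2611.07929, 2026.

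D. Maoutsa, S. Reich, and M. Opper. Interacting particle solutions of Fokker–Planck equations through gradient-log-density estimation. *Entropy*, 22(8), 2020.

J. Song, C. Meng, and S. Ermon. Denoising diffusion implicit models. *ICLR*, 2021.

Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

L. Theis, T. Salimans, M. D. Hoffman, and F. Mentzer. Lossy compression with Gaussian diffusion. arXiv:2206.08889, 2022.

Y. Wu and S. Verdú. MMSE dimension. *IEEE Transactions on Information Theory*, 57(8):4857–4879, 2011.

Y. Yang and S. Mandt. Advances in diffusion-based generative compression. arXiv:2601.18932, 2026.

J. Ziv and M. Zakai. Some lower bounds on signal parameter estimation. *IEEE Transactions on Information Theory*, 15(3), 1969.

## A Proof of Theorem 1

**Lemma 1.** *If $\mathbf X$ has a density $p$, then $\varepsilon(\eta)\to0$ as $\eta\to0$.*

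*Proof.* The joint density $p(\mathbf y-\eta\mathbf u)\phi(\mathbf u)$ of $(\mathbf Y_\eta,\mathbf U)$ is at least

$$w(\mathbf y,\mathbf u)=\min\{p(\mathbf y-\eta\mathbf u),\,p(\mathbf y+\eta\mathbf u)\}\,\phi(\mathbf u),$$

which is even in $\mathbf u$. Since conditional expectation is an orthogonal projection,

$$M-\varepsilon(\eta)^2=\mathbb E[\|\mathbf U-\mathbf v_\eta(\mathbf Y_\eta)\|^2]\ \ge\iint\|\mathbf u-\mathbf v_\eta(\mathbf y)\|^2\,w\,d\mathbf u\,d\mathbf y\ \ge\iint\|\mathbf u\|^2\,w\,d\mathbf u\,d\mathbf y.\tag{8}$$

The last step holds because the cross term $\mathbf u^\top\mathbf v_\eta(\mathbf y)\,w$ is odd in $\mathbf u$ (and integrable by Cauchy–Schwarz). For each $\mathbf u$, the minimum in $w$ integrates over $\mathbf y$ to $1-\frac12\int|p(\mathbf x+2\eta\mathbf u)-p(\mathbf x)|\,d\mathbf x$. This tends to $1$ by continuity of translation in $L^1$. By dominated convergence, the right-hand side of Eq. 8 tends to $\mathbb E[\|\mathbf U\|^2]=M$. ∎

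For continuous $p$, as in the original theorem, the last three sentences can be replaced by Fatou's lemma, since then $w\to p(\mathbf y)\phi(\mathbf u)$ pointwise.

**Theorem 1** (restated). *If $\mathbf X$ has a density, then $D_F/\sigma_t^2\to M$ and $D_A/\sigma_t^2\to2M$ as $\sigma_t\to0$, so that $D_F/D_A\to1/2$.*

*Proof.* Write $\hat{\mathbf X}_A=\mathbf Y_\eta-\eta\mathbf U'$. Given $\mathbf Y_\eta$, the vectors $\mathbf U$ and $\mathbf U'$ are independent and identically distributed with mean $\mathbf v_\eta(\mathbf Y_\eta)$. Hence

$$D_A=\eta^2\,\mathbb E[\|\mathbf U-\mathbf U'\|^2]=2\eta^2\big(M-\varepsilon(\eta)^2\big).\tag{9}$$

Let $\ell=\int_0^\eta\|\mathbf v_r(\hat{\mathbf Y}_r)\|\,dr$ be the length of the trajectory in Eq. 4. By the triangle inequality for integrals (Minkowski) and Eq. 5,

$$\|\ell\|_{L^2}\le\int_0^\eta\|\mathbf v_r(\hat{\mathbf Y}_r)\|_{L^2}\,dr=\int_0^\eta\varepsilon(r)\,dr.\tag{10}$$

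In particular, $\ell$ is almost surely finite, so the endpoint $\hat{\mathbf X}_F$ exists and $\|\hat{\mathbf X}_F-\mathbf Y_\eta\|\le\ell$. Since $\|\mathbf Y_\eta-\mathbf X\|_{L^2}=\eta\sqrt M$, the triangle inequality gives

$$\Big|\sqrt{D_F}-\eta\sqrt M\,\Big|\le\int_0^\eta\varepsilon(r)\,dr.\tag{11}$$

By Lemma 1, Eq. 9 yields $D_A/\eta^2\to2M$ and Eq. 11 yields $D_F/\eta^2\to M$. Finally, $\eta/\sigma_t\to1$. ∎

## B Marginals of the probability flow

This appendix checks the background fact in Eq. 5 for an arbitrary distribution of $\mathbf X$. For $r>0$, the density $q_r$ is positive and smooth in $(r,\mathbf y)$. Differentiating the Gaussian kernel gives

$$\partial_rq_r=r\Delta q_r=-\nabla\cdot(q_r\mathbf v_r).\tag{12}$$

Choose $R$ with $P(\|\mathbf X\|\le R)\ge1/2$. By Jensen's inequality and Bayes' rule,

$$e^{\|\mathbf v_r(\mathbf y)\|^2/2}\le\mathbb E\big[e^{\|\mathbf U\|^2/2}\mid\mathbf Y_r=\mathbf y\big]=\frac1{\mathbb E\big[e^{-\|\mathbf y-\mathbf X\|^2/(2r^2)}\big]}\le2\,e^{(\|\mathbf y\|+R)^2/(2r^2)}.$$

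So the smooth field $\mathbf v_r$ satisfies $\|\mathbf v_r(\mathbf y)\|\le(\|\mathbf y\|+R)/r+2$. The ODE in Eq. 4 therefore has a unique solution on all of $(0,\eta]$ from every starting point, and the solution maps $\Phi_r$, with $\Phi_\eta$ the identity, are diffeomorphisms.

Along a trajectory, $\ln q_r$ has derivative $-\nabla\cdot\mathbf v_r$ by Eq. 12, while $\ln\det\nabla\Phi_r$ has derivative $\nabla\cdot\mathbf v_r$ by Liouville's formula. Thus $q_r(\Phi_r(\mathbf y))\det\nabla\Phi_r(\mathbf y)=q_\eta(\mathbf y)$. By a change of variables, $\hat{\mathbf Y}_r=\Phi_r(\mathbf Y_\eta)$ has density $q_r$.

## C Rate of convergence for finite Fisher information

This appendix is not needed for Theorem 1. Suppose $p$ is continuously differentiable with $G<\infty$. Then $\int\|\nabla p\|\le\sqrt G$, so the gradient of the convolution $q_\eta$ may be placed on $p$. This gives $\mathbf v_\eta(\mathbf Y_\eta)=-\eta\,\mathbb E[\nabla\ln p(\mathbf X)\mid\mathbf Y_\eta]$, and Jensen's inequality yields $\varepsilon(\eta)\le\eta\sqrt G$. This is the classical monotonicity of Fisher information, which is also Lemma 3 of Theis et al. (2022).

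Now split $\hat{\mathbf X}_F-\mathbf X$ into $\eta(\mathbf U-\mathbf v_\eta(\mathbf Y_\eta))$ and a remainder. The remainder is a function of $\mathbf Y_\eta$, so the two parts are orthogonal. By Eqs. 9 and 10,

$$D_F-\tfrac12D_A=\big\|\hat{\mathbf X}_F-\mathbf Y_\eta+\eta\,\mathbf v_\eta(\mathbf Y_\eta)\big\|_{L^2}^2\le\Big(\tfrac12\eta^2\sqrt G+\eta^2\sqrt G\Big)^2.$$

Dividing by $D_A\ge2\eta^2(M-\eta^2G)$, we obtain, whenever $\eta^2G<M$,

$$0\le\frac{D_F}{D_A}-\frac12\le\frac98\cdot\frac{\eta^2G}{M-\eta^2G}.$$
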